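\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\intX}{\operatorname{int}(X)}

\title{\LARGE\bf Average exit times of generic polynomial dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence proof for the moment-sum-of-squares inner approximations of the maximal positively invariant set assumes that the trajectories leaving the constraint set have finite average exit time. We determine when this assumption is generic among polynomial vector fields of given dimension $n$ and degree $d$. If $n\le2$ or $d\le1$, it holds on an open set of full measure. In all other cases, and for every constraint set, it fails on a residual subset of a nonempty open set, where the tail of the exit time decays more slowly than any prescribed rate. For these systems the inner hierarchy has a wrong limit whatever its time bound, and the outer hierarchy converges arbitrarily slowly.
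\end{abstract}

\section{Introduction}

This paper belongs to the line of work, started in \cite{HK}, in which sets attached to a polynomial differential equation are approximated in volume by the moment-sum-of-squares (SOS) hierarchy. For the maximal positively invariant (MPI) set, outer approximations were constructed in \cite{KHJ}, and inner approximations by Oustry, Tacchi and Henrion \cite{OTH}. The convergence proof of \cite{OTH} assumes that the trajectories which leave the constraint set do so in finite average time, a condition that its authors describe as hard to verify. It fails for $\dot x=x^2$ on $[-1,1]$, but this system sits at a bifurcation, and one may hope that typical systems satisfy it. We ask whether they do.

Previous results support this hope. The average exit time is finite for volume-preserving systems \cite{Meiss}, and escape from a hyperbolic basic set other than an attractor is exponentially fast \cite{BR}. Explicit rates are known for the moment-SOS hierarchy in optimal control, volume computation and stochastic exit problems \cite{STL}. Worst-case negative results, such as the undecidability of Lyapunov stability \cite{Korda}, do not describe typical systems.

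On the other hand, generic systems near a homoclinic tangency can have infinitely many sinks \cite{Newhouse,Robinson} and arbitrarily fast growth of the number of periodic orbits \cite{Kaloshin}. The closest result that we know is due to Shilin \cite{Shilin}, who proves that Milnor attractors are Lyapunov unstable for locally generic diffeomorphisms. That statement is qualitative and allows all smooth perturbations. We need lower bounds on the volume of long transients, and we may only perturb finitely many coefficients. The mechanism that we use, a saddle-node bifurcation on a basin boundary, was described in \cite{NOY}; see \cite{Gorban} for the general link between bifurcations and long transients.

For an arbitrary compact semialgebraic constraint set with nonempty interior, our contributions are:
\begin{enumerate}
\item A classification: finite average exit time is Baire generic among vector fields of degree at most $d$ on $\R^n$ if and only if $n\le2$ or $d\le1$ (Theorems~\ref{thm:low} and~\ref{thm:main});
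\item For $n\ge3$ and $d\ge2$, an open set of systems with a stable equilibrium on which the volume of the MPI set is densely discontinuous, so that every approximation of this volume by continuous functions of the coefficients converges arbitrarily slowly at generic systems (Theorem~\ref{thm:main});
\item The consequences for the hierarchies of \cite{OTH} and \cite{KHJ} (Theorem~\ref{thm:hier}).
\end{enumerate}
The positive half of the classification uses classical tools of planar dynamics \cite{Duff,Sotomayor}. The negative half is the main result.

Section~\ref{sec:statement} states the problem. Section~\ref{sec:generic} treats planar and affine systems, and gives a criterion for the negative result. Section~\ref{sec:example} verifies the criterion near an explicit quadratic system. Section~\ref{sec:hier} returns to the hierarchies, and Section~\ref{sec:concl} concludes.

\section{Problem statement}\label{sec:statement}

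Let $X\subset\R^n$ be a compact semialgebraic set with nonempty interior, and let $\lambda$ be the Lebesgue measure. Let $\PP_{n,d}$ be the finite-dimensional space of polynomial vector fields of degree at most $d$ on $\R^n$. We denote by $\varphi_f^t$ the local flow of $\dot x=f(x)$. The exit time of $x\in\intX$ is
$$\tau_f(x):=\inf\{t\ge0:\varphi_f^t(x)\notin\intX\}\in(0,+\infty].$$
As in \cite{OTH}, let $X_t:=\{\tau_f>t\}$, let $X_\infty:=\{\tau_f=+\infty\}$ be the MPI set, and let $X_\infty^c:=\intX\setminus X_\infty$. We write
$$V_t(f):=\lambda(X_t),\qquad V(f):=\lambda(X_\infty),\qquad E_f(t):=V_t(f)-V(f).$$
The tail $E_f(t)$ decreases to $0$ as $t\to\infty$. The assumption made in \cite{OTH} is
\begin{equation}\label{eq:hyp}
\overline\tau(f):=\frac1{\lambda(X)}\int_{X_\infty^c}\tau_f\,d\lambda=\frac1{\lambda(X)}\int_0^\infty E_f(t)\,dt<+\infty .
\end{equation}

We say that a point $x$ \emph{escapes} if $\varphi_f^t(x)\notin X$ for some $t\ge0$. This is an open condition on the pair $(f,x)$, and it passes from a point to its backward orbit.

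A property is \emph{generic} in an open set $U\subset\PP_{n,d}$ if it holds on a countable intersection of dense open subsets of $U$. We want to know for which $(n,d)$ property \eqref{eq:hyp} is generic in $\PP_{n,d}$.

\section{Exit times of generic systems}\label{sec:generic}

\subsection{Finite horizon volumes}

Fix a finite stratification of $\partial X$ into smooth manifolds, all of dimension at most $n-1$. Near a point of a stratum of dimension $n-1$, the set $\partial X$ coincides with that stratum. Each of the two local sides lies either in $\intX$ or outside $X$, and they are not both in $\intX$. Hence a trajectory which crosses such a stratum transversally is not contained in $X$.

\begin{lemma}\label{lem:cont}
For every finite $t$, the function $V_t$ is continuous on $\PP_{n,d}$.
\end{lemma}
\begin{proof}
Fix $f$. For each stratum $S$, apply Sard's theorem to the map $(s,y)\mapsto\varphi_f^{-s}(y)$, $y\in S$. For almost every $x$, either $\tau_f(x)=+\infty$, or at time $\tau_f(x)$ the trajectory crosses a stratum of dimension $n-1$ transversally and leaves $X$. In both cases $\tau_g(x)\to\tau_f(x)$ as $g\to f$. The set $\{\tau_f=t\}\subset\varphi_f^{-t}(\partial X)$ is null, so dominated convergence applies.
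\end{proof}

\begin{lemma}\label{lem:baire}
Suppose that $V$ is discontinuous at a dense set of points of an open set $U$. Let $F_k:U\to\R$ be continuous functions converging pointwise to $V$, and let $0<\epsilon_k\to0$. Then $\limsup_k|F_k(f)-V(f)|/\epsilon_k=+\infty$ for generic $f\in U$.
\end{lemma}
\begin{proof}
If the upper limit is finite, then $f$ belongs to one of the relatively closed sets
$$\{f\in U:\ |F_k(f)-F_l(f)|\le M(\epsilon_k+\epsilon_l)\ \text{ for all }k,l\},\qquad M\in\mathbb N.$$
On the interior of such a set, $F_k$ converges uniformly and $V$ is continuous. This interior is therefore empty.
\end{proof}

\subsection{Planar and affine systems}

Call $f$ \emph{tame} if it has hyperbolic equilibria or periodic orbits $\Gamma_1,\dots,\Gamma_m\subset\intX$, $m\ge0$, with two properties. Every forward or backward half-orbit contained in $X$ converges to some $\Gamma_i$. Every other full orbit contained in $X$ goes from some $\Gamma_i$ to some $\Gamma_j$ with $i<j$.

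\begin{lemma}\label{lem:tame}
If $f$ is tame, there are $C,c>0$ such that $E_g(t)\le Ce^{-ct}$ for all $t\geq 0$ and all $g$ near $f$.
\end{lemma}
\begin{proof}
Choose small disjoint compact neighborhoods $N_i\subset\intX$ of the $\Gamma_i$. The following holds uniformly for $g$ near $f$. If $\Gamma_i$ is attracting, then $\tau_g=+\infty$ on $N_i$. Otherwise, the points which stay in $N_i$ during $[0,s]$ are exponentially close to a local stable manifold of positive codimension, so their volume is at most $C_0e^{-c_0s}$.

We claim that there is $L$ such that, for $g$ near $f$ and any orbit segment of $g$ in $X$, the times spent outside $\bigcup N_i$ are covered by $m+1$ intervals of length $L$. If not, take segments $x_j:[0,t_j]\to X$ of fields $g_j\to f$ for which $L=j$ fails. We pass to subsequences freely. The $x_j$ converge locally uniformly to a half-orbit of $f$, which after some time $L_0$ stays in the interior of some $N_i$. Let $s_j$ be the first time after $L_0$ at which $x_j\in\partial N_i$, or $s_j=t_j$ if there is none. Then $s_j\to\infty$. If $t_j-s_j$ is bounded, stop. Otherwise $x_j(s_j+\cdot)$ converges to a full orbit in $X$ which meets $\partial N_i$ and has its backward half in $N_i$. This orbit converges to some $\Gamma_{i'}$ with $i'>i$, and we repeat the argument. We stop after at most $m$ steps, having covered the times spent outside $\bigcup N_i$ by $m+1$ intervals of bounded length. This contradiction proves the claim.

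Let $D$ bound $|\operatorname{div}g|$ on $X$, let $K:=\max(2,4D/c_0)$, and for large $t$ let $\delta:=t/(4K^{m+2})$. Suppose that $t<\tau_g(x)<\infty$. Apart from a total time $(m+1)L\le t/2$, the interval $[0,t]$ consists of at most $m+2$ stays in non-attracting neighborhoods. So there is a first $i$ such that the $i$th stay lasts at least $\delta K^i$. Then for some integer $p\le2\delta K^{i-1}+(m+1)L+1$, the point $\varphi_g^p(x)$ remains in a non-attracting neighborhood for time $\delta K^i-1$. For given $(i,p)$, Liouville's formula bounds the volume of these $x$ by
$$O\big(e^{Dp-c_0\delta K^i}\big)=O\big(e^{-c_0\delta/2}\big).$$
There are $O(t)$ pairs $(i,p)$, and the result follows.
\end{proof}

\begin{theorem}\label{thm:low}
If $n\le2$ or $d\le1$, there is an open set $G\subset\PP_{n,d}$ with null complement on which $E_f$ decays exponentially, with locally uniform constants. In particular \eqref{eq:hyp} holds on $G$.
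\end{theorem}
\begin{proof}
Let $G$ be the open set of fields satisfying the conclusion of Lemma~\ref{lem:tame}. For any $f$, almost every vector is a regular value of $f$ and lies outside $f(\partial X)$. By Fubini's theorem in the constant term, almost every $f$ has only nondegenerate zeros, none of them on $\partial X$. Such a field is tame if $n=1$, or if $d=0$, or if $d=1$ and its linear part is hyperbolic. This settles these cases.

Let $n=2$, fix such an $f$, and let $f_\theta$ be obtained by rotating each vector $f(x)$ through the angle $\theta$. This action preserves Lebesgue measure on $\PP_{2,d}$. By Fubini's theorem it suffices to prove that $f_\theta$ is tame for almost every $\theta$.

The equilibria and their Jacobian determinants do not depend on $\theta$. When the determinant is positive, the trace is a nonzero combination of $\cos\theta$ and $\sin\theta$. Hence all equilibria are hyperbolic, except for finitely many $\theta$.

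Since $\det(f_\theta,\partial_\theta f_\theta)=|f|^2$, the $\theta$-derivative of the splitting of a saddle connection, or of the return map at a periodic orbit, is a nonzero multiple of the positive integral $\int|f|^2\exp(-\int_0^t\operatorname{div}f_\theta)\,dt$ along that orbit, as in \cite{Duff}. So saddle connections occur for only countably many $\theta$. Moreover, by the implicit function theorem, the pairs $(x,\theta)$ with $x$ on a periodic orbit of $f_\theta$ are covered by countably many smooth graphs $\theta=\Theta(x)$. Here $\Theta$ is locally constant along the periodic orbit through $x$, and $\nabla\Theta(x)\ne0$ exactly when that orbit is hyperbolic. Apply Sard's theorem to each $\Theta$ and to its restrictions to the strata of $\partial X$. For almost every $\theta$, all periodic orbits are hyperbolic, and those contained in $X$ avoid $\partial X$.

For such $\theta$, the Poincar\'e--Bendixson theorem shows that each half-orbit in $X$ converges to an equilibrium or a periodic orbit. There are finitely many periodic orbits in $X$. Indeed, a Hausdorff limit of distinct ones would be a connected invariant set avoiding the open basins of all attracting and repelling orbits. In the absence of saddle connections it would be a single saddle, which is impossible. Listing first the repelling orbits, then the saddles, then the attracting orbits shows that $f_\theta$ is tame.
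\end{proof}

\subsection{Discontinuities of the volume}

From now on $n\ge3$ and $d\ge2$. We fix a smoothness $r$, say $r=10$. Smoothness of a family is always joint in the point and the parameters. We use four known results.
\begin{itemize}
\item[(L)] \emph{Linearization} \cite{Takens,IY}. Suppose that one member of a $C^\infty$ family has an equilibrium with real, rationally independent eigenvalues, or a fixed point with positive multipliers whose logarithms are rationally independent. Then near that point and parameter the family is linear and diagonal in $C^r$ coordinates.
\item[(R)] \emph{Reduction} \cite[Chapter 5]{SSTC}. Near a fixed point with a simple multiplier $1$ and all others in the open unit disk, a $C^\infty$ family of maps has the form $(u,v)\mapsto(\psi_s(u),\chi_s(u,v))$ in $C^r$ coordinates, with $u\in\R$ and $|\chi_s(u,v)|\le\kappa|v|$ for some $\kappa<1$.
\item[(F)] \emph{Persistence} \cite{Fenichel}. Let $g$ be a smooth field on $\R^3$, and fix a ball of $\R^3$. If $L_4,\dots,L_n$ are large, every $f$ near $(g,-L_4x_4,\dots,-L_nx_n)$ has a locally invariant, normally attracting graph over this ball. These graphs form a $C^r$ family through the zero graph.
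\item[(N)] \emph{Newhouse intervals} \cite{Newhouse,Robinson,GTS}; see also \cite[Chapter 6]{PT} and \cite{KLS}. Suppose that a $C^r$ one-parameter family of three-dimensional flows, or of their return maps, generically unfolds at $s=0$ a quadratic homoclinic tangency of a saddle periodic orbit whose multipliers have product of modulus less than $1$. Then there are intervals arbitrarily close to $0$ in which, for a dense set of parameters, the continuation of this saddle has a generically unfolding quadratic homoclinic tangency. The construction takes place in any given neighborhood of the closure of the initial tangent orbit.
\end{itemize}

We say that $f$ has a \emph{leak} if it has a periodic orbit $\gamma\subset\intX$ such that:
\begin{itemize}
\item along some line $f_s$ in $\PP_{n,d}$ with $f_0=f$, the orbit $\gamma$ undergoes a generic saddle-node bifurcation, the other multipliers of its return map being in the open unit disk;
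\item some escaping point has a backward orbit converging to $\gamma$.
\end{itemize}

\begin{lemma}\label{lem:leak}
If $f$ has a leak, then $V$ is discontinuous at $f$.
\end{lemma}
\begin{proof}
Apply (R) to the return map, on a box $|u|,|v|\le\delta$ so small that the returning trajectories lie in $\intX$. After choosing the signs of $u$ and $s$, we have $\psi_s'>0$, $\psi_0(0)=0$, and $\psi_s(u)>u$ whenever $s\ge0$ is small and $(u,s)\ne(0,0)$.

A nonconstant backward orbit converging to the fixed point has $v=0$ and $u>0$. So some point $(u_0,0)$ with small $u_0>0$ escapes. By openness there are $\epsilon>0$ and an interval $J=[u_0,u_0+\epsilon]$ such that, for all small $s\ge0$, the set $J\times\{|v|\le\epsilon\}$ consists of escaping points and $J\subset D_s:=[u_0,\psi_s(u_0)]$.

For $s>0$, let $k=k(s)$ be the first integer with $-\delta/2\in\psi_s^{-k}(D_s)$. As $s\to0$ we have $k\to\infty$. The length of $\psi_s^{-k}(D_s)$ stays bounded below, because this interval is a fundamental domain containing $-\delta/2$. The intervals $\psi_s^{-j}(D_s)$, $0\le j\le k$, have disjoint interiors. Hence the ratio of any two values of $(\psi_s^{-k})'$ on $D_s$ is at most $\exp(2\delta\sup|\psi_s''/\psi_s'|)$. It follows that the length of $\psi_s^{-k}(J)$ is also bounded below.

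Once $\kappa^k\delta\le\epsilon$, every point of $\psi_s^{-k}(J)\times\{|v|\le\delta\}$ makes $k$ turns in $\intX$ and then escapes. Flowing this set for a short fixed time gives a set of volume at least some $c>0$ independent of $s$. Thus for every $t$ we have $V(f_s)\le V_t(f_s)-c$ for all small $s>0$. Let $s\to0$ using Lemma~\ref{lem:cont}, and then let $t\to\infty$. We obtain $\limsup_{s\downarrow0}V(f_s)\le V(f)-c$.
\end{proof}

\subsection{Rescaling near a fold}

The next lemma will be used twice. It is a form of the classical rescaling to the quadratic family \cite[Sections 3.4 and 6.3]{PT}, with an added estimate which follows unstable manifolds out of the rescaled region. Consider planar maps
\begin{equation}\label{eq:fold}
R_{k,s}(y_1,y_2)=\big(N\,\Psi_k(y_1,y_2,s),\ N^{-3}\,\Theta_k(y_1,y_2,s)\big),\qquad N=\sigma(s)^k,
\end{equation}
where $\sigma>1$ is $C^r$ and $k\to\infty$ through integer or real values. We assume that $\Psi_k\to\Psi$ and $\Theta_k\to0$ in $C^r$ near $(1,0,0)$, and that at this point
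$$\Psi=\partial_{y_1}\Psi=0,\qquad q:=\tfrac12\partial_{y_1}^2\Psi\ne0,\qquad\partial_s\Psi\ne0 .$$
For real $k$ we assume that $\Psi_k,\Theta_k$ depend continuously on $k$ in $C^r$.

\begin{lemma}\label{lem:fold}
Fix $\rho>0$. For large $k$ there are parameters $s_k^1,s_k^2\to0$ with the following properties.
\begin{enumerate}
\item At $s_k^1$, a fixed point undergoes a generic saddle-node bifurcation. Its second multiplier tends to $0$.
\item At $s_k^2$, a saddle fixed point has a generically unfolding quadratic homoclinic tangency on one of its two unstable branches. Its multipliers tend to $4$ and $0$, and they are continuous in $k$.
\item The unstable separatrix of the saddle-node, and the other unstable branch of the saddle, each contain a point with $y_1=1+\rho^2/q+o(1)$ and $y_2=o(1)$.
\end{enumerate}
The fixed points, the tangent orbit, and all backward iterates of the points in 3 lie within $o(1)$ of $(1,0)$.
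\end{lemma}
\begin{proof}
Let $c_k(s)$ be the critical point of $\Psi_k(\cdot,0,s)$ near $1$, and let $2q_k(s)$ be the second derivative there. Put
$$u=q_kN(y_1-c_k),\qquad v=N^3y_2,\qquad m=q_kN\big(N\Psi_k(c_k,0,s)-c_k\big).$$
The last equation reads $\Psi_k(c_k,0,s)=c_k/N+m/(q_kN^2)$. The $s$-derivative of its left side is bounded away from $0$, and its right side tends to $0$ in $C^{r-2}$. Thus $m\in[-3,3]$ is a regular parameter, and $s\to0$ in $C^{r-2}$ as a function of $m$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
u'=m+u^2+N^{-1}(u^3C_1+vC_2),\qquad v'=\Theta_k,
\end{equation}
where $C_1,C_2$ are bounded in $C^{r-3}$ as functions of $(y_1,y_2,s)$. So the family converges in $C^{r-3}$, on compact sets of $(u,v,m)$, to $(u,v)\mapsto(m+u^2,0)$. Local invariant manifolds of the fixed points converge in $C^2$ as well.

The limit family has a generic saddle-node at $m=1/4$, $u=1/2$. It persists, which proves 1.

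For $m$ near $-2$ the limit has the saddle $u_+(m)=(1+\sqrt{1-4m})/2$, with local stable manifold $\{u=u_+\}$. Its left unstable branch begins with a regular arc covering $[-1,u_+)\times\{0\}$. After two iterations, the signed distance from a point of this arc to the local stable manifold is $m+(m+u^2)^2-u_+(m)$. At $m=-2$ this equals $u^4-4u^2$, and its $m$-derivative at $u=0$ is $-8/3$. The implicit function theorem gives 2.

In the limit, points with $u>1/2$ at $m=1/4$, and points with $u>2$ at $m=-2$, tend to $+\infty$. Hence each curve in 3 contains an arc which joins a point to its image and lies in $[4,K]\times[-1,1]$, with $K$ independent of $k$. On the strip $4\le u\le\rho\sqrt N$, $|v|\le1$, formula \eqref{eq:taylor} gives $u'\ge2u$ and $|v'|\le1$ for large $k$. The successive images of the arc join up into a connected curve, which must therefore reach $u=\rho\sqrt N$. At that point $u'=\rho^2N(1+o(1))$, so its image is the point required in 3. The last assertion holds because $|u|\le\rho\sqrt N$ and $|v|\le1$ at all the points mentioned.
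\end{proof}

\subsection{A criterion for dense leaks}

We identify $\R^3$ with $\R^3\times\{0\}\subset\R^n$.

\begin{lemma}\label{lem:criterion}
Let $g\in\PP_{3,2}$ have a saddle periodic orbit $\gamma\subset\intX$ with multipliers $\sigma>1>\nu>0$. Assume that:
\begin{itemize}
\item[(a)] $\nu\sigma^3<1$ and $\log\nu/\log\sigma$ is irrational;
\item[(b)] one unstable branch of $\gamma$ has a quadratic homoclinic tangency whose orbit lies in $\intX$, and which unfolds generically in some direction $e\in\PP_{3,2}$;
\item[(c)] the other unstable branch contains an escaping point.
\end{itemize}
Then there are $L_4,\dots,L_n>0$ such that every neighborhood of $\tilde g:=(g,-L_4x_4,\dots,-L_nx_n)$ in $\PP_{n,d}$ contains a nonempty open set in which fields with a leak are dense.
\end{lemma}
\begin{proof}
\emph{Step 1: coordinates.} Choose the $L_j$ so that (F) applies over a ball containing the projection of $X$, and so that the logarithms of the $n-1$ multipliers of $\gamma$ for $\tilde g$ are rationally independent. By (L), the return map near $\gamma$ is linear in $C^r$ coordinates for all $f$ near $\tilde g$. Restrict the two coordinates belonging to $\sigma$ and $\nu$ to the trace of the invariant graph on the section. We obtain coordinates on this surface in which the local return map is
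$$(y_1,y_2)\mapsto(\sigma y_1,\nu y_2),$$
with $\sigma,\nu$ depending on $f$. From now on we work in the invariant graph. Property (c) and the inequality $\nu\sigma^3<1$ hold for all $f$ near $\tilde g$.

\emph{Step 2: leaks near a tangency.} Suppose that a line $f_s$ near $\tilde g$ generically unfolds at $s=0$ a quadratic homoclinic tangency of the continuation of $\gamma$, with orbit in $\intX$. Suppose also that at $s=0$ \emph{both} unstable branches contain escaping points. We show that $f_s$ has a leak for arbitrarily small $s$.

Scale $y_1$ so that the tangent orbit passes through $(1,0)$. It passes later through a point of the $y_2$-axis. Let $(\Psi,\Psi^*)(y_1,y_2,s)$ be the transition map between these two points. Following it by $k$ local returns gives \eqref{eq:fold}, with $\Psi_k=\Psi$ and $\Theta_k=(\nu\sigma^3)^k\Psi^*$. The conditions on $\Psi$ say exactly that the tangency is quadratic and unfolds generically.

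Lemma~\ref{lem:fold} gives saddle-node periodic orbits at parameters $s_k^1\to0$. They lie near the closure of the tangent orbit, hence in $\intX$. Their multipliers normal to the invariant graph are in the open unit disk.

Choose an escaping point $(y_*,0)$ of $f_0$ in the chart, with $qy_*>0$. Choose $j\ge0$ with $\sigma(0)^j|y_*|>1$, and define $\rho>0$ by $1+\rho^2/q=\sigma(0)^jy_*$. Apply part 3 of Lemma~\ref{lem:fold}, but in the last application of $R_{k,s}$ perform only $k-j$ local returns, all of which remain in the chart. This gives points of the separatrices that converge to $(y_*,0)$ as $k\to\infty$. Escaping is an open condition, so the saddle-nodes are leaks for large $k$.

\emph{Step 3: an open set.} The tangency in (b) persists on a hypersurface of $\PP_{n,d}$ transverse to $e$. Take an arbitrarily small box $B\times I_0$ around $\tilde g$ whose segments $\{p\}\times I_0$ are parallel to $e$ and cross this hypersurface. By (N), each segment contains an interval with a dense set of generically unfolding quadratic tangencies. We take their orbits so close to the initial one that they lie in $\intX$ and on the same unstable branch.

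Unfolding such a tangency creates transverse homoclinic points on that branch. These therefore exist on a dense open subset of the interval. There, by the inclination lemma, the branch accumulates on the other branch, and so contains escaping points by (c). Step 2 thus applies to a dense subset of the interval.

Let $Z$ be the closure of the set of fields with a leak. We have shown that $B$ is covered by the closed sets $\{p\in B:\{p\}\times I\subset Z\}$, where $I\subset I_0$ ranges over nonempty open intervals with rational endpoints. By Baire's theorem one of them has an interior point. Hence $Z$ has interior points in $B\times I_0$.
\end{proof}

\section{Quadratic example}\label{sec:example}

We now find a quadratic field satisfying Lemma~\ref{lem:criterion}. The idea of prescribing an algebraic homoclinic loop comes from Sandstede \cite{Sandstede}. Our loop returns along the strong stable direction. Such loops are called orbit flips, and they are known to generate H\'enon-like maps \cite{Naudot}. Here we also need the unfolding to be quadratic and one unstable branch to escape.

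\subsection{The homoclinic loop}

Let $a:=\sqrt2/20$ and $b:=1/\sqrt3$. Then $6a<b<1-a$, and $1,a,b$ are rationally independent. Let
$$h_1:=x^2+y^2-2x,\qquad h_2:=z^2-x^2-y^2,$$
and for $p=(p_1,p_2)$ near $0$ let $f_p\in\PP_{3,2}$ be the field
\begin{equation}\label{eq:example}
\begin{cases}
\dot x=y(z+ay)+\frac b2h_1,\\
\dot y=(1-x)(z+ay)-\frac12h_1+p_2\,yz,\\
\dot z=y-x+az+\frac12z(z-ax)+h_1+p_1z^2 .
\end{cases}
\end{equation}
Direct expansion gives
\begin{equation}\label{eq:cofactors}
\dot h_1=K_1h_1+2p_2y^2z,\qquad\dot h_2=K_2h_2+K_3h_1+2p_1z^3-2p_2y^2z,
\end{equation}
where
$$K_1=b(x-1)-y,\qquad K_2=a(2-x)+z,\qquad K_3=3z+y-(a+b)x .$$
For every $p$ the origin is an equilibrium with eigenvalues $1+a$, $-(1-a)$ and $-b$.

Let $p=0$. The cylinder $\{h_1=0\}$ is invariant, and at the origin it is tangent to the eigenvectors of the first two eigenvalues. Writing $x=1-\cos\theta$ and $y=\sin\theta$ on it, we have $\dot\theta=z+a\sin\theta$. The cylinder contains three objects that we need.
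\begin{itemize}
\item The point $(1,1,-a)$ is an exponentially stable equilibrium. Within the cylinder its Jacobian has trace $-a/2$ and determinant $1-a^2/2$. The third eigenvalue is $K_1=-1$.
\item The curve $\Lambda:=\{h_1=h_2=0,\ z>0\}$ is a homoclinic orbit of the origin. It is given by $z=2\sin(\theta/2)$, $0<\theta<2\pi$, and on it $\dot\theta=z(1+a\cos(\theta/2))>0$. Since $|x|,|y|\le z$ on $\Lambda$, we have $K_3>0$ there.
\item The set $\mathcal R:=\{h_1=0,\ h_2>0,\ z>0\}$ is invariant. On it $K_2\ge z\ge h_2^{1/2}$, so $\dot h_2\ge h_2^{3/2}$. Every trajectory in $\mathcal R$ is therefore unbounded, and escapes.
\end{itemize}
An affine change of coordinates preserves $\PP_{n,d}$ and multiplies all volumes by a constant. We may thus assume that $\intX$ contains the closure of $\Lambda$ and the stable equilibrium.

By (L) there are $C^r$ charts $\Phi_p(\xi,\zeta,\omega)$ with $\Phi_p(0)=0$ in which
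$$\dot\xi=(1+a)\xi,\qquad\dot\zeta=-(1-a)\zeta,\qquad\dot\omega=-b\omega .$$
For $p=0$ the cylinder is an invariant graph $\omega=\phi(\xi,\zeta)$. Replacing $\omega$ by $\omega-\phi(\xi,\zeta)$ for all $p$ leaves these equations unchanged, so we assume that $\phi=0$. After scaling, the chart contains $[-2,2]^3$, and $\Lambda$ leaves along the positive $\xi$-axis and returns along the positive $\zeta$-axis. For $p=0$, the quadrant $\{\xi>0,\ \zeta>0,\ \omega=0\}$ lies in $\mathcal R$.

Let $(\zeta,\omega)\mapsto(\Xi_p(\zeta,\omega),\Omega_p(\zeta,\omega))$ be the transition map along $\Lambda$ from $\{\xi=1\}$ to $\{\zeta=1\}$, the latter section having coordinates $(\xi,\omega)$. Put
$$\mu:=\Xi_p(0,0),\qquad\eta:=\Omega_p(0,0),\qquad A:=\partial_\zeta\Xi_0(0,0),\qquad B:=\partial_\omega\Xi_0(0,0).$$

\begin{lemma}\label{lem:loop}
We have $\Omega_0(\zeta,0)=0$, $A>0$ and $B\ne0$. The map $p\mapsto(\mu,\eta)$ is a local diffeomorphism fixing $0$.
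\end{lemma}
\begin{proof}
Invariance of the cylinder gives $\Omega_0(\zeta,0)=0$. Since the transition map is a diffeomorphism, $A\ne0$. Invariance of $\mathcal R$ gives $A>0$.

Fix $\omega_0\in\R$ and $\pi=(\pi_1,\pi_2)\in\R^2$. Consider the solution of $f_{\epsilon\pi}$ starting from $\Phi_{\epsilon\pi}(1,0,\epsilon\omega_0)$. Let $\delta(t)$ be its derivative in $\epsilon$ at $0$, and let $(\xi_1,\omega_1)$ be the derivative of its arrival point on $\{\zeta=1\}$. If $t_1$ is the arrival time for $\epsilon=0$, the linear equations give
$$\delta(t)=\begin{cases}
\omega_0e^{-bt}\,\partial_\omega\Phi_0+O(e^{(1+a)t}),&t\le0,\\
\xi_1e^{(1+a)(t-t_1)}\,\partial_\xi\Phi_0+\omega_1e^{-b(t-t_1)}\,\partial_\omega\Phi_0+O(e^{-(1-a)t}),&t\ge t_1 .
\end{cases}$$
For $i=1,2$, define along $\Lambda$
$$M_i(t):=\exp\int_0^tK_i,\qquad H_i:=\frac{\nabla h_i\cdot\delta}{M_i}.$$
The functions $M_1e^{bt}$ and $M_2e^{-2at}$ have finite positive limits at $\pm\infty$. We also know that $\nabla h_1\cdot\partial_\xi\Phi_0=0$ on $\Lambda$, that $\nabla h_2(0)=0$, and that $b<1-a$. Consequently, for some constants $c_\pm\ne0$,
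$$H_1(-\infty)=c_-\omega_0,\qquad H_1(+\infty)=c_+\omega_1,\qquad H_2(-\infty)=0,$$
and $H_2(+\infty)=0$ if $\xi_1=0$. In particular $\xi_1\ne0$ whenever $H_2$ is strictly monotone. Differentiating \eqref{eq:cofactors} in $\epsilon$ gives
$$M_1\dot H_1=2\pi_2y^2z,\qquad M_2\dot H_2=K_3M_1H_1+2\pi_1z^3-2\pi_2y^2z .$$
We apply this three times.
\begin{itemize}
\item If $\omega_0=1$ and $\pi=0$, then $H_1\equiv c_-$. As $K_3>0$, the function $H_2$ is strictly monotone. Hence $B=\xi_1\ne0$.
\item If $\omega_0=0$ and $\pi=(1,0)$, then $H_1\equiv0$ and $\dot H_2>0$. Hence $\partial_{p_1}\eta=0$ and $\partial_{p_1}\mu\ne0$.
\item If $\omega_0=0$ and $\pi=(0,1)$, then $H_1(+\infty)>0$. Hence $\partial_{p_2}\eta\ne0$.
\end{itemize}
So the Jacobian of $p\mapsto(\mu,\eta)$ at $0$ is triangular and invertible.
\end{proof}

\subsection{The return map}

\begin{lemma}\label{lem:example}
There are arbitrarily small $p$ for which $g=f_p$ satisfies the hypotheses of Lemma~\ref{lem:criterion}.
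\end{lemma}
\begin{proof}
Let $\alpha:=(1-a)/(1+a)$ and $\beta:=b/(1+a)$, so that $3(1-\alpha)<\beta<\alpha<1$. For small $\xi>0$, the return map to $\{\zeta=1\}$ is
$$\xi'=\Xi_p(\xi^\alpha,\omega\xi^\beta),\qquad\omega'=\Omega_p(\xi^\alpha,\omega\xi^\beta).$$
For large real $k$, define $\epsilon$ by $\epsilon^{\alpha-1}=N=2^k$. Using Lemma~\ref{lem:loop}, set
$$\eta=-\frac{A\alpha}{B\beta}\,\epsilon^{\alpha-\beta},\qquad\mu=\epsilon^\alpha\Big(s+\frac{A\alpha}\beta-A\Big),\qquad\xi=\epsilon y_1,\qquad\omega=\eta(1+y_2).$$
Then $\xi^\alpha$, $\omega\xi^\beta$ and $\mu$ are $\epsilon^\alpha$ times fixed smooth functions of $(y_1,y_2,s)$ near $(1,0,0)$, while $\eta\to0$. Therefore $y_1'=N\Psi_k$, where $\Psi_k$ converges in $C^r$ to
$$\Psi=s+A\Big(\frac\alpha\beta-1+y_1^\alpha-\frac\alpha\beta(1+y_2)y_1^\beta\Big).$$
Likewise $y_2'=(\omega'-\eta)/\eta=O(\epsilon^\beta)=o(N^{-3})$ in $C^r$. This is \eqref{eq:fold} with $q=A\alpha(\alpha-\beta)/2>0$.

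Take $s=s_k^2$ from Lemma~\ref{lem:fold}. Then $p\to0$. The saddle and its tangent orbit approach the closure of $\Lambda$, so (b) holds for large $k$. Return maps of flows in $\R^3$ preserve orientation, so $\nu>0$. The multipliers are continuous in $k$, with $\nu\to0$ and $\sigma\to4$. By the intermediate value theorem, (a) holds for arbitrarily large $k$.

It remains to prove (c) for all large $k$. We have $|p|=O(|\eta|)$, and $\partial_\zeta\Omega_p(\zeta,0)=O(|p|)$ by Lemma~\ref{lem:loop}. Hence there are a constant $C$ and a small $\delta>0$, both independent of $k$, such that for $0<\xi\le\delta$ and $|\omega|\le2|\eta|$ we have $A\xi^\alpha\ge4\xi$ and
$$|\xi'-A\xi^\alpha|\le\tfrac A4\xi^\alpha+C(\epsilon^\alpha+\epsilon^{\alpha-\beta}\xi^\beta),\qquad|\omega'-\eta|\le C|\eta|(\xi^\alpha+\xi^\beta)\le|\eta| .$$
Fix $K$ with $C(K^{-\alpha}+K^{\beta-\alpha})\le A/4$. If in addition $\xi\ge K\epsilon$, then
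$$2\xi\le\xi'\le2A\delta^\alpha,\qquad|\omega'|\le2|\eta| .$$
By part 3 of Lemma~\ref{lem:fold} with $\rho^2=qK$, the other unstable branch contains a point with $K\epsilon\le\xi\le\delta$ and $|\omega|\le2|\eta|$. Its iterates eventually come within $2|\eta|$ of the segment
$$\{\delta\le\xi\le2A\delta^\alpha,\ \zeta=1,\ \omega=0\}.$$
This compact segment does not depend on $k$. For $p=0$ it lies in $\mathcal R$, so all its points escape. Since escaping is an open condition, (c) holds for large $k$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$, $d\ge2$, and let $X\subset\R^n$ be any compact semialgebraic set with nonempty interior. There is a nonempty open set $U\subset\PP_{n,d}$ with the following properties.
\begin{enumerate}
\item Every $f\in U$ has an exponentially stable equilibrium in $\intX$.
\item The volume $V$ of the MPI set is discontinuous at a dense set of points of $U$.
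\item Let $0<\epsilon_k\to0$, and let $F_k$ be continuous functions converging pointwise to $V$ on $U$. For generic $f\in U$,
$$\limsup_{k\to\infty}\frac{|F_k(f)-V(f)|}{\epsilon_k}=+\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{E_f(k)}{\epsilon_k}=+\infty .$$
\item For generic $f\in U$, we have $\int_{X_\infty^c}\tau_f^{\,\kappa}\,d\lambda=+\infty$ for every $\kappa>0$. In particular $\overline\tau(f)=+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:example}, take $p$ so small that the stable equilibrium persists in $\intX$. It is also exponentially stable for $\tilde g$, and it persists on a neighborhood of $\tilde g$. Let $U$ be the open subset of this neighborhood given by Lemma~\ref{lem:criterion}. Then 1 holds, and 2 follows from Lemma~\ref{lem:leak}. Part 3 is Lemma~\ref{lem:baire}, applied to $F_k$ and to the functions $V_k$, which are continuous by Lemma~\ref{lem:cont}. If one of the integrals in 4 is finite, then $E_f(k)=O(k^{-\kappa})$ by Markov's inequality. Part 3 with $\epsilon_k=1/\log(k+1)$ excludes this for generic $f$.
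\end{proof}

\section{Convergence of the hierarchies}\label{sec:hier}

For a time bound $T>0$, the hierarchy of \cite{OTH} consists of SOS tightenings of the linear program
\begin{equation}\label{eq:LP}
\begin{array}{rl}
d^T:=\inf&\displaystyle\int_X(w+uT)\,d\lambda\\[2mm]
\text{s.t.}&\nabla v\cdot f\le u,\quad w\ge v+1,\quad w\ge0\quad\text{on }X,\qquad v\ge0\quad\text{on }\partial X,
\end{array}
\end{equation}
over $u\ge0$, $v\in\mathcal C^1(X)$ and $w\in\mathcal C^0(X)$. In the setting of \cite{OTH}, near-optimal solutions $(u_k,v_k,w_k)$ of the tightenings form a minimizing sequence for \eqref{eq:LP}, by an argument that does not use \eqref{eq:hyp}. Their convergence theorem, for $T>\overline\tau$, has three conclusions: the values tend to $\lambda(X_\infty^c)$, $u_k\to0$, and $w_k\to\mathbf 1_{X_\infty^c}$ in $L^1$.

The outer hierarchy of \cite{KHJ} returns sets $\{x\in X:v(x)\ge0\}$, where $v$ is a polynomial with $\nabla v\cdot f\le\varrho v$ on $X$ and $\varrho>0$ is a fixed discount factor. Let $e_k(f)$ be the infimum of $\lambda(\{x\in X:v(x)\ge0\})-V(f)$ over all such $v$ of degree at most $k$.

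Two elementary estimates transfer Theorem~\ref{thm:main} to these problems.

\begin{lemma}\label{lem:transfer}
There is $C$ depending only on $X$ such that, for all $f$, $t>0$ and $k\ge1$,
$$\lambda(X_\infty^c)-d^T\ge\frac1t\Big(\int_0^tE_f(s)\,ds-T\lambda(X)\Big),\qquad e_k(f)\ge E_f(t)-Ce^{-\varrho t/k}.$$
\end{lemma}
\begin{proof}
Cut $f$ off outside a neighborhood of $X$, so that $|f|\le M$ everywhere. Let $\kappa_j\ge0$ be smooth, equal to $j^2$ within distance $1/j$ of $\partial X$, and zero beyond distance $2/j$. Put
$$\phi_j(x):=\int_0^t\exp\Big(-\int_0^s\kappa_j(\varphi_f^{s'}(x))\,ds'\Big)ds\in[0,t].$$
Differentiation along the flow gives
$$\nabla\phi_j\cdot f=\kappa_j\phi_j-1+\exp\Big(-\int_0^t\kappa_j\circ\varphi_f^s\,ds\Big)\ge-1 .$$
On $\partial X$ we have $\phi_j\le\delta_j:=j^{-2}+te^{-j/M}$, and on $\intX$ we have $\liminf_j\phi_j\ge\min(\tau_f,t)$. The triplet $u=1/t$, $v=(\delta_j-\phi_j)/t$, $w=v+1$ is feasible in \eqref{eq:LP}. By Fatou's lemma,
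$$d^T\le\frac{T\lambda(X)}t+\int_{X_\infty^c}\Big(1-\frac{\min(\tau_f,t)}t\Big)d\lambda,$$
which is the first inequality.

Now let $v$ have degree at most $k$, with $\nabla v\cdot f\le\varrho v$ on $X$. Let $B\supset X$ be a ball and let $S:=X_t\cap\{v<0\}$. On $S$ we have $v\circ\varphi_f^t\le e^{\varrho t}v<0$, hence $\sup_S|v|\le e^{-\varrho t}\sup_B|v|$. If $\lambda(S)>0$, the Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
$$\sup_B|v|\le\big(4n\lambda(B)/\lambda(S)\big)^k\sup_S|v| .$$
Thus $\lambda(S)\le4n\lambda(B)e^{-\varrho t/k}$, which gives the second inequality.
\end{proof}

\begin{theorem}\label{thm:hier}
Let $U$ be as in Theorem~\ref{thm:main} and let $0<\epsilon_k\to0$. For generic $f\in U$:
\begin{enumerate}
\item For every $T>0$ we have $d^T<\lambda(X_\infty^c)$. Every minimizing sequence of \eqref{eq:LP} has $\liminf_ku_k>0$, and its $w_k$ do not converge to $\mathbf 1_{X_\infty^c}$ in $L^1$.
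\item As $T\to\infty$ through integers, $\limsup\,(\lambda(X_\infty^c)-d^T)/\epsilon_T=+\infty$.
\item For every discount factor, $\limsup_k e_k(f)/\epsilon_k=+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Generically $\int_0^\infty E_f=+\infty$, so Lemma~\ref{lem:transfer} with large $t$ gives $d^T<\lambda(X_\infty^c)$. Along a minimizing sequence $\limsup\int w_k\,d\lambda\le d^T$, which excludes convergence to the indicator. Integrating the constraints of \eqref{eq:LP} along trajectories gives $w_k\ge\max(0,1-u_k\tau_f)$ on $X_\infty^c$. If $u_k\to0$ along a subsequence, Fatou's lemma would give $d^T\ge\lambda(X_\infty^c)$. This proves 1.

Taking $t=T^2$ and $t=k^2$ in Lemma~\ref{lem:transfer} gives
$$\lambda(X_\infty^c)-d^T\ge E_f(T^2)-\lambda(X)/T,\qquad e_k(f)\ge E_f(k^2)-Ce^{-\varrho k}.$$
Parts 2 and 3 follow from Theorem~\ref{thm:main} applied to $F_k=V_{k^2}$ and the sequence $\epsilon_k+1/k$.
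\end{proof}

\begin{remark}
All fields in $U$ satisfy the stable equilibrium assumption of \cite{OTH}. That paper also makes a transversality assumption on $\partial X_\infty\cap\partial X$. We neither use it nor claim it: the three conclusions of the convergence theorem fail for generic $f\in U$ whether or not it holds.
\end{remark}

\section{Conclusions}\label{sec:concl}

Finite average exit time can be treated as a generic assumption for scalar, planar and affine systems, and for no other dimension and degree. Already for quadratic systems in three variables, there is an open set of coefficients in which it generically fails, and in which no prescribed convergence rate holds generically for the outer approximations. The cause is a dense set of jumps in the volume of the MPI set, so stronger positivity certificates cannot remove it.

The negative result concerns Baire category. We do not know whether \eqref{eq:hyp} holds for Lebesgue almost every $f\in\PP_{n,d}$ when $n\ge3$ and $d\ge2$. This appears to be related to the question of whether the parameters with infinitely many sinks form a null set.

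\end{document}
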